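# Bayes efficiency of neural estimators trained by stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural estimator is a network trained on simulations to return the parameter of a statistical model from $m$ independent replicates. Existing guarantees describe networks that nearly minimize the empirical risk, and leave open whether training finds one. We analyze the network that training returns. Consider a ReLU Deep Sets network of polynomial width, with all layers trained from a random initialization by $n$ steps of averaged stochastic gradient descent. In every smooth regular model it is Bayes efficient as soon as $n/m\to\infty$. One simulated data set per step suffices, and no tail condition is needed. For models with at least two parameters we find the exact limit law when $n$ is proportional to $m$. It shows that the threshold is sharp whenever the score is unbounded, whatever the batch size. The parametric bootstrap is consistent even in this inefficient regime. Pre-training on smaller samples gives efficiency from $o(m)$ simulations, a budget at which fully connected networks trained by gradient descent can fail to reach even the parametric rate. We verify the assumptions for Gaussian random fields and max-stable distributions.

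## 1 Introduction

Let $\{P_\theta\}$ be a family of distributions on $\mathbb R^d$, indexed by $\theta\in\Theta\subset\mathbb R^p$. We wish to estimate $\theta$ from $m$ independent replicates $Z=(Z^1,\dots,Z^m)$. Given a prior $\Pi$, an estimator $f$ has risk
$$
R(f)=\int_\Theta \mathbb E_\theta|f(Z)-\theta|^2\,\Pi(d\theta),
$$
and the posterior mean $f_m^*$ has the smallest risk. In models such as max-stable distributions, $f_m^*$ is very hard to compute although simulation is cheap. A neural estimator replaces it by a network $\hat f$ fitted to $N$ simulated pairs $(Z_i,\theta_i)$. For replicated data the usual architecture is Deep Sets (Zaheer et al., 2017; Sainsbury-Dale et al., 2024). The estimator is *Bayes efficient* if $R(\hat f)/R(f_m^*)\to1$ in probability.

Rödder, Hentschel and Engelke (2025) split $R(\hat f)$ into the Bayes risk, an approximation error, a generalization error and a term due to the training algorithm. They show that the first three vanish for fully connected networks, and they discuss Bayes efficiency when $N$ grows faster than exponentially in $m$. They leave the fourth term aside. They also ask about asymptotic normality, the bootstrap, and more efficient architectures for replicates.

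Two recent papers go much further on the first three terms. Li and Yang (2026) prove efficiency and bootstrap consistency for a recurrent variant of Deep Sets. Their $N$ is polynomial in $m$, and nearly linear under analyticity conditions. Jiang, Wang and Yang (2026) relate Deep Sets to the generalized method of moments and prove efficiency through an oracle inequality in which the optimization error enters as a given quantity. Both papers concern near-minimizers of the empirical risk. To our knowledge, gradient training has not been shown to produce an efficient estimator. The question is delicate, because efficiency depends on terms of order $1/m$ in a non-convex objective of order one.

We make three contributions. First, we control all four terms for a ReLU Deep Sets network trained by $n$ steps of stochastic gradient descent (SGD). The trained network is Bayes efficient whenever $n/m\to\infty$. Any superlinear number of simulations is therefore enough, and the whole procedure takes polynomial time in $m$.

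Second, for $p\ge2$ we describe exactly what happens before efficiency is reached. If the step size is $\eta$ and $\eta n/m\to\tau\in(0,\infty)$, the trained network is asymptotically linear with influence function
$$
\psi_\tau=\psi^*+\frac{1-e^{-\tau M}}{\tau M}\,(\psi_0-\psi^*).\tag{1}
$$
Here $\psi^*$ is the efficient influence function. The function $\psi_0$ and the positive operator $M$ are determined by the model and the architecture. Thus training first makes the network Fisher consistent, and then lowers its variance on the time scale $m$. When the score is unbounded, efficiency holds *if and only if* $n/m\to\infty$. Simulating more data per step does not change this.

Third, we show that progress measured in steps per replicate carries over from one sample size to another. Pre-training on smaller samples, as recommended by Sainsbury-Dale et al. (2024), then yields efficiency from $o(m)$ simulations. Wehenkel et al. (2026) and Jiang et al. (2026) justify small training samples in other ways, at the level of risk minimizers. In contrast, a fully connected network trained by gradient descent on $o(m)$ simulations cannot beat a method of moments with $d+1$ moments. This bound holds for every depth, width and training time.

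The positive results concern wide networks, which we compare with their tangent kernel as in Jacot et al. (2018), Allen-Zhu et al. (2019) and Cao and Gu (2019). Mücke (2021) gives rates for kernel SGD with distributions as inputs. Bishop (1995) observed that small input noise acts as a penalty on derivatives, and He et al. (2022) show that linear models learn directions of small variance in a time inversely proportional to that variance. Our main new tools are a delta method for the non-differentiable ReLU tangent kernel, an exact interpolation theorem in its Hilbert space, and an information inequality for rotation invariant training. All proofs are in the appendix.

## 2 Setup and error decomposition

### 2.1 Setup and notation

**Assumption 2.1.** The set $\Theta\subset(-B,B)^p$ is compact and convex with non-empty interior. The prior has a density $\pi(\theta)$ that is bounded and bounded away from zero on $\Theta$.

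**Assumption 2.2.** The model is defined and identifiable on an open set $\Theta'\supset\Theta$. There it is differentiable in quadratic mean, with score $\dot\ell_\theta$ and non-singular, locally bounded Fisher information $I_\theta$. The map from $\theta$ to the density $p_\theta\in L^1$ is infinitely differentiable.

Throughout, $\theta\sim\Pi$, $Z\sim P_\theta^m$, and $\hat P$ is the empirical measure of $Z$. We write $\mathbb L$ for the $L^2$ space of the law of $(\theta,Z^1)$, and set
$$
\mathbb G_m\psi=m^{-1/2}\sum_{j=1}^m\psi(\theta,Z^j),\qquad \psi^*=I_\theta^{-1}\dot\ell_\theta,\qquad V^*=\|\psi^*\|_{\mathbb L}^2=\int\operatorname{tr}I_\theta^{-1}\,\Pi(d\theta).
$$
Operators act on vector-valued functions componentwise. Constants $c,C>0$ do not depend on $m$.

Let $\sigma$ be the ReLU function, with $\sigma'(0)=0$. Inputs are normalized to $x(z)=(z,1)/|(z,1)|$. A Deep Sets network of width $K$ maps a probability measure $P$ to
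$$
F_\phi(P)=K^{-1/2}A\,\sigma\big(Wh_U(P)\big),\qquad h_U(P)=\Big(1,\;K^{-1/2}\!\int\sigma\big(Ux(z)\big)P(dz)\Big).
$$
Its parameter $\phi=(U,W,A)$ consists of matrices of sizes $K\times(d+1)$, $K\times(K+1)$ and $p\times K$. The initial value $\phi_0$ has independent standard normal entries. As in Chizat et al. (2019), we subtract the initial output and use $f_\phi=F_\phi-F_{\phi_0}$.

Each training step draws a fresh batch of $b$ pairs $(Z_i,\theta_i)$, with empirical measures $\hat P_i$, and updates all weights by
$$
\phi_{t+1}=\phi_t-\frac{\eta}{2b}\sum_{i\in\text{batch }t}\nabla_\phi\big|f_\phi(\hat P_i)-\theta_i\big|^2\Big|_{\phi=\phi_t}.
$$
The total number of simulations is $N=nb$. Let $\bar\phi=n^{-1}\sum_{t<n}\phi_t$. The *trained estimator* $\hat f(Z)$ is $f_{\bar\phi}(\hat P)$ clipped to $[-B,B]^p$. Its risk $R(\hat f)$ is a random variable that depends on the initialization and the training data.

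**Assumption 2.3.** The step size $\eta\in(0,1/4]$ is fixed. The number of steps $n$ tends to infinity, at most polynomially in $m$. The batch size $b=b(m)\ge1$ is arbitrary. The width satisfies $K\ge(mN)^{C_0}$, with the absolute constant $C_0$ of Proposition 5.1.

### 2.2 Error decomposition

Let $\gamma$ be the standard normal law on $\mathbb R^{d+1}$. Define
$$
\mu(P)=\Big(1,\;w\mapsto\!\int\sigma(w\cdot x(z))P(dz)\Big),\qquad \nu(P)=\Big(w\mapsto\!\int\sigma'(w\cdot x(z))\,x(z)P(dz)\Big).
$$
These are elements of $\mathcal E=\mathbb R\oplus L^2(\gamma)$ and of $L^2(\gamma)^{d+1}$. Put $y=(\mu,\nu)$. Then $1\le|\mu|^2\le3/2$ and $|y|^2\le2$. For vectors $\mu,\mu'$ at angle $\alpha$, let
$$
\kappa_0(\mu,\mu')=\frac{\pi-\alpha}{2\pi},\qquad \kappa_1(\mu,\mu')=|\mu||\mu'|\,\frac{\sin\alpha+(\pi-\alpha)\cos\alpha}{2\pi}.
$$
These equal $\mathbb E\sigma'(\xi)\sigma'(\xi')$ and $\mathbb E\sigma(\xi)\sigma(\xi')$ for a centered normal pair $(\xi,\xi')$ with the same Gram matrix as $(\mu,\mu')$ (Cho and Saul, 2009). The tangent kernel of the network is
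$$
k(P,P')=\kappa_1(\mu,\mu')+\kappa_0(\mu,\mu')\langle y,y'\rangle,\qquad k(P,P)\le2 .
$$
Let $\mathcal H$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$. It contains the space $\mathcal H_1$ of the kernel $\kappa_1$, and the inclusion is a contraction.

Kernel SGD on the same batches is the recursion in $\mathcal H^p$
$$
f_{t+1}=f_t-\frac\eta b\sum_{i\in\text{batch }t}\big(f_t(\hat P_i)-\theta_i\big)\,k(\hat P_i,\cdot),\qquad f_0=g.\tag{2}
$$
The network corresponds to $g=0$. Other fixed starting points are needed for pre-training. Let $\bar f=n^{-1}\sum_{t<n}f_t$ and $\bar e=\mathbb E\bar f$. Since (2) is affine, $\bar e$ is the averaged iterate of exact gradient descent on $R/2$. We study the terms of
$$
\hat f-\theta=\underbrace{(f_m^*-\theta)}_{\text{Bayes}}+\underbrace{(\bar e-f_m^*)}_{\text{approximation, optimization}}+\underbrace{(\bar f-\bar e)}_{\text{generalization}}+\underbrace{(\hat f-\bar f)}_{\text{finite width}} .
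$$

### 2.3 Examples

We use the four examples of Rödder et al. (2025). The first two are centered Gaussian fields with a positive nugget. The covariance is either powered exponential, $\exp\{-(h/\lambda)^\alpha\}$ with $\alpha\in(0,2)$ and $p=3$, or Matérn with known smoothness and $p=2$. The third is the Brown–Resnick field with variogram $ch^\alpha$, $\alpha\in(0,2)$, for which $p=2$. These fields are observed at $d$ distinct sites with at least two different non-zero distances. The fourth is the logistic model, with distribution function $\exp\{-(\sum_iz_i^{-1/\theta})^\theta\}$, $\theta\in(0,1)$ and $d\ge2$.

**Lemma 2.4.** All four models satisfy Assumption 2.2 on their open parameter ranges. Their scores are unbounded for every $\theta$.

## 3 Bayes risk

The benchmark follows from the van Trees inequality (Gill and Levit, 1995).

**Lemma 3.1.** Under Assumptions 2.1 and 2.2, $\liminf_m mR(f_m^*)\ge V^*$.

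These two assumptions are in force from now on.

## 4 Approximation error

Functions in $\mathcal H$ are Hölder continuous of order $1/2$ in $y$, but need not be differentiable. Nevertheless, averaging over a prior of dimension at least two restores the delta method, uniformly over the unit ball.

**Proposition 4.1.** Let $\mathcal H'=\mathcal H$ if $p\ge2$, and $\mathcal H'=\mathcal H_1$ if $p=1$. There is a bounded linear map $D:\mathcal H'\to\mathbb L$ such that, for all $f\in\mathcal H'$:

(a) $\mathbb E_\theta Df=0$, and $\mathbb E_\theta[Df\,\dot\ell_\theta]$ is the weak gradient of $\theta\mapsto f(P_\theta)$;

(b) $\int\|Df(\theta,\cdot)\|^2_{L^\infty(P_\theta)}\,\Pi(d\theta)\le C\|f\|_{\mathcal H'}^2$;

(c) $\mathbb E\big|\sqrt m\,(f(\hat P)-f(P_\theta))-\mathbb G_mDf\big|^2\to0$. If $p\ge2$, this quantity is at most $Cm^{-1/4}\|f\|^2$.

So $Df$ is the influence function of $f$. Define
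$$
\mathcal C=\{f\in\mathcal H^p:f(P_\theta)=\theta\text{ on }\Theta\},\qquad \mathcal H_0=\{f\in\mathcal H:f(P_\theta)=0\text{ on }\Theta\},
$$
$$
\mathcal N=\{\psi\in\mathbb L:\mathbb E_\theta\psi=0,\ \mathbb E_\theta[\psi\dot\ell_\theta]=0\text{ for almost all }\theta\}.
$$
The elements of $\mathcal C$ are the Fisher consistent functionals. By (a), $D$ maps $\mathcal H_0\cap\mathcal H'$ into $\mathcal N$. For $f\in\mathcal C\cap\mathcal H'^p$ we have $Df-\psi^*\in\mathcal N^p$, and therefore
$$
mR(f)\to\|Df\|_{\mathbb L}^2=V^*+\|Df-\psi^*\|_{\mathbb L}^2.\tag{3}
$$

Universal approximation would only make the bias small, at the cost of a norm that grows with $m$. The next result removes the bias exactly, with a norm that does not depend on $m$.

**Proposition 4.2.** The set $\mathcal C\cap\mathcal H_1^p$ is not empty, and $D(\mathcal H_0\cap\mathcal H_1)$ is dense in $\mathcal N$. Consequently,
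$$
\inf\{\|Df-\psi^*\|_{\mathbb L}:f\in\mathcal C\cap\mathcal H_1^p\}=0\qquad\text{and}\qquad mR(f_m^*)\to V^* .
$$

## 5 Finite width and generalization errors

The network follows the kernel recursion with an accuracy finer than the statistical scale.

**Proposition 5.1.** There is an absolute constant $C_0$ such that, for $g=0$ and $K\ge(mN)^{C_0}$,
$$
m\,\mathbb E\big|\hat f(Z)-\operatorname{clip}\bar f(\hat P)\big|^2\to0 .
$$
This remains true if training has two stages with different sample sizes, the second starting from the averaged iterate of the first, and $N$ counts the simulations of both.

The noise of SGD is also negligible, even for a constant step size and $b=1$.

**Proposition 5.2.** Under Assumption 2.3, for every fixed $g\in\mathcal H^p$,
$$
\mathbb E\|\bar f-\bar e\|^2+\eta n\,\mathbb E\big|\bar f(\hat P)-\bar e(\hat P)\big|^2=o(1+n/m).
$$

## 6 Optimization error

For $p\ge2$, Proposition 4.1 gives
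$$
\sqrt{mR(f)}=\Big(m\!\int|f(P_\theta)-\theta|^2\,\Pi(d\theta)+\|Df\|_{\mathbb L}^2\Big)^{1/2}+O\big(m^{-1/8}\|f\|\big).\tag{4}
$$
The squared bias has weight $m$ and the asymptotic variance has weight one. This produces two time scales.

Let $\mathsf P$ be the orthogonal projection onto $\mathcal H_0$, and let $g_0$ be the point of $\mathcal C$ closest to $g$. Consider the gradient flow of $\frac12\|Df\|_{\mathbb L}^2$ within $\mathcal C$, and its time average:
$$
h'(s)=-\mathsf PD^*Dh(s),\qquad h(0)=g_0,\qquad g_\tau=\frac1\tau\int_0^\tau h(s)\,ds.\tag{5}
$$
Put $M=D\mathsf PD^*$ and $q_\tau(x)=(1-e^{-\tau x})/(\tau x)$, with $q_\tau(x)=1$ when $\tau x=0$.

**Proposition 6.1.** Let Assumption 2.3 hold, fix $g\in\mathcal H^p$, and suppose that $\eta n/m\to\tau\in[0,\infty]$.

(a) If $\tau=\infty$, then $\limsup_m mR(\bar e)\le V^*$.

(b) If $p\ge2$ and $\tau<\infty$, then $\|\bar e-g_\tau\|\to0$. Here $g_\tau\in\mathcal C$ and $Dg_\tau=\psi^*+q_\tau(M)(Dg_0-\psi^*)$. If also $\tau>0$, then $m\,\mathbb E|\bar e(\hat P)-g_\tau(\hat P)|^2\to0$.

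## 7 Statistical guarantees for trained neural estimators

### 7.1 Efficiency, normality and the bootstrap

Set $\psi_\infty=\psi^*$. For $p\ge2$, let $\psi_0$ be the influence function of the element of $\mathcal C$ with the smallest norm, and define $\psi_\tau$ by (1). Put $V(\tau)=\|\psi_\tau\|_{\mathbb L}^2$.

**Theorem 7.1.** Let Assumptions 2.1–2.3 hold, and suppose that $\eta n/m\to\tau\in[0,\infty]$. If $\tau<\infty$, assume $p\ge2$.

(a) If $\tau>0$, then
$$
\mathbb E\big|\sqrt m\,(\hat f(Z)-\theta)-\mathbb G_m\psi_\tau\big|^2\to0,\qquad \frac{R(\hat f)}{R(f_m^*)}\xrightarrow{\;p\;}\frac{V(\tau)}{V^*}.
$$
In particular, for every $p\ge1$, the trained estimator is Bayes efficient if $n/m\to\infty$.

(b) If $\tau=0$, then $R(\hat f)/R(f_m^*)\ge V(0)/V^*-o_p(1)$.

(c) Let $p\ge2$ and $\psi_0\ne\psi^*$. Then $V$ decreases strictly to $V^*$. For any sequence $n$ allowed by Assumption 2.3, $\hat f$ is Bayes efficient if and only if $n/m\to\infty$. The condition $\psi_0\ne\psi^*$ holds whenever the score is essentially unbounded for all $\theta$ in a set of positive prior mass.

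By Lemma 2.4, the threshold is exact for both Gaussian fields and for the Brown–Resnick model, and it is sufficient for the logistic model. The Fréchet tails of the max-stable models play no role. The limit does not depend on $b$, so the loss $V(\tau)-V^*$ is not caused by a shortage of simulations. It is the cost of stopping the optimization early.

Uncertainty quantification does not have to wait for efficiency. Given the trained network, let $\mathcal L_m(t)$ be the law of $\sqrt m(\hat f(Z)-t)$ under $P_t^m$, defined arbitrarily for $t\notin\Theta$. The parametric bootstrap estimates $\mathcal L_m(\theta)$ by $\mathcal L_m(\hat f(Z))$.

**Corollary 7.2.** In the setting of Theorem 7.1(a), both $\mathcal L_m(\theta)$ and $\mathcal L_m(\hat f(Z))$ converge in Kolmogorov distance to the normal law $N(0,\mathbb E_\theta\psi_\tau\psi_\tau^\top)$. The convergence is in probability under the joint law of the training run, $\theta$ and $Z$.

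### 7.2 Pre-training

Suppose that we first take $n_0$ steps on data sets with $m_0\le m$ replicates. Starting from the averaged weights, we then take $n$ steps with $m$ replicates. The width is chosen as in Proposition 5.1.

**Theorem 7.3.** Let $p\ge2$, $m_0\to\infty$, $\eta n_0/m_0\to\tau_0$ and $\eta n/m\to\tau$, with $\tau_0,\tau\in(0,\infty)$. Then the expansion in Theorem 7.1(a) holds with influence function
$$
\psi^*+q_\tau(M)\,q_{\tau_0}(M)(\psi_0-\psi^*).
$$
For each model there is consequently a two-stage schedule with $b=1$ and $n_0+n=o(m)$ that is Bayes efficient.

### 7.3 Fully connected networks

The networks of Rödder et al. (2025) take the concatenated vector $Z\in\mathbb R^{md}$ as input. Call a training algorithm *rotation invariant* if the law of its prediction is unchanged when one orthogonal map of $\mathbb R^{md}$ is applied to all training inputs and to the test input. SGD has this property for any network whose first layer is fully connected with i.i.d. centered normal initial weights (Ng, 2004; Li, Zhang and Arora, 2021). Repeated epochs, momentum and weight decay preserve it. Coordinatewise methods such as Adam do not.

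Let $\mathcal Q=\operatorname{span}\{1,z_1,\dots,z_d,|z|^2\}$. Let $J_\theta$ be the covariance matrix of the projection of $\dot\ell_\theta$ onto $\mathcal Q$ in $L^2(P_\theta)$. This is the information of the optimally weighted method of moments based on $z$ and $|z|^2$.

**Theorem 7.4.** Suppose that $p_\theta$ is a positive Lebesgue density on $\mathbb R^d$, and that $p_\theta(z)$ and $\nabla_zp_\theta(z)$ are jointly continuous. Suppose that each moment of $|Z^1|$ and of $|\nabla_z\log p_\theta(Z^1)|$ is bounded on $\Theta$. Let $\tilde f$ be a bounded estimator produced by a rotation invariant algorithm from $N$ independent simulated pairs.

(a) If $N=o(m)$, then $\liminf_m m\,\mathbb ER(\tilde f)\ge\int\operatorname{tr}J_\theta^{-1}\,\Pi(d\theta)$. The integrand is infinite where $J_\theta$ is singular.

(b) If $N=O(m)$ and $J_\theta\ne I_\theta$ on a set of positive prior mass, then $\liminf_m m\,\mathbb ER(\tilde f)>V^*$.

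Both Gaussian examples satisfy these conditions. They are centered, so $J_\theta$ has rank at most one, while $p\ge2$. With $o(m)$ simulations, the expected risk ratio of a fully connected network trained by SGD thus tends to infinity. By Theorem 7.3, a Deep Sets network can make the ratio tend to one with $o(m)$ simulations.

## 8 Conclusion

Gradient training produces neural estimators that are asymptotically as good as the Bayes estimator. The quantity that governs their efficiency is the number of gradient steps per replicate.

The results have several limits. Except in Theorem 7.4, the width is a large power of $m$, so the network stays close to its tangent kernel. Narrower networks or adaptive optimizers may have a different threshold. The model is fixed, and we give no rate for $V(\tau)\to V^*$ or for the gain from pre-training. The distributional statements hold in probability over the prior. For $p=1$ we prove only that $n/m\to\infty$ is sufficient, because the singular integral behind Proposition 4.1 diverges in one dimension.

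## Appendix A: Proofs of general results

### A.1 Preliminaries

Write $\mu_\theta=\mu(P_\theta)$, $y_\theta=y(P_\theta)$ and $u=\mu/|\mu|$. Write $\mu(z),y(z)$ for the values at a point mass, and $\mathcal Y$ for the convex set of all $y(P)$. The vector $\hat\delta=y(\hat P)-y_\theta$ is an average of bounded, centered, independent terms. Expanding the fourth moment and using the bounded differences inequality, we get, uniformly in $\theta$,
$$
\mathbb E_\theta|\hat\delta|^4\le Cm^{-2},\qquad \mathbb P_\theta(|\hat\delta|>m^{-1/4})\le Ce^{-c\sqrt m}.\tag{6}
$$

The first coordinate of $\mu$ is one, so $|u-u'|\asymp|\mu-\mu'|$ on $\mathcal Y$. Also $|u-u'|<1$ and $\alpha=2\arcsin(|u-u'|/2)$. Hence $k$ is a smooth function of $(y,y',|u-u'|)$ with bounded derivatives. It follows that $k$ is Lipschitz on $\mathcal Y^2$, and that its derivatives of order $j=2,3$ are $O(|\mu-\mu'|^{1-j})$. In particular,
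$$
\|k(P,\cdot)-k(P',\cdot)\|^2\le C|y-y'|.\tag{7}
$$

A *moment function* is a $C^\infty$ function of finitely many quantities $\langle e,\mu(P)\rangle$, $e\in\mathcal E$.

**Lemma A.1.** (a) A finite signed measure $\lambda$ with $\int\mu(z)\lambda(dz)=0$ is zero.

(b) There are a bounded convex open set $O\supset\Theta$ with closure in $\Theta'$, and an $\mathbb R^p$-valued moment function $\vartheta$, such that $\vartheta(P_\theta)=\theta$ on $O$. In particular, $|\mu_\theta-\mu_{\theta'}|\ge c|\theta-\theta'|$ on $O$.

*Proof.* (a) Put $\lambda'=\lambda/|(z,1)|$. By continuity and homogeneity, $\int\sigma(a\cdot z+t)\lambda'(dz)=0$ for all $a,t$. Differentiating twice in $t$, in the sense of distributions, shows that every one-dimensional projection of $\lambda'$ vanishes. So its Fourier transform vanishes.

(b) The map $\theta\mapsto\mu_\theta$ is smooth, with derivative $\mathbb E_\theta[\mu(Z^1)\dot\ell_\theta^\top]$. By (a), identifiability and the non-singularity of $I_\theta$, it is an injective immersion. It therefore has a lower Lipschitz constant $c>0$ on a compact convex neighborhood of $\Theta$. Its derivatives there form a compact set, so some finite-rank projection changes them by at most $c/2$. The projected map is then an embedding. Its inverse extends from a smaller compact neighborhood to a smooth function on the range of the projection. ∎

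### A.2 Bayes risk

*Proof of Lemma 3.1.* Let $G$ be a smooth $p\times p$ matrix field with compact support in the interior of $\Theta$. With the divergence taken by rows, put
$$
X_G=\pi(\theta)^{-1}\Big(G(\theta)\sum_j\dot\ell_\theta(Z^j)+\operatorname{div}G(\theta)\Big).
$$
For bounded $f$, the derivative of $\mathbb E_\theta f$ is $\mathbb E_\theta[f\sum_j\dot\ell_\theta(Z^j)^\top]$. Integration by parts gives
$$
\mathbb E[(f(Z)-\theta)\cdot X_G]=\int\operatorname{tr}G\,d\theta.\tag{8}
$$
Moreover, $\mathbb E|X_G|^2=m\|G\dot\ell/\pi\|_{\mathbb L}^2+O(1)$. Apply the Cauchy–Schwarz inequality, let $m\to\infty$, and then let $G\to\pi(\theta)I_\theta^{-1}$ in $L^2$. ∎

### A.3 Approximation error

*Proof of Proposition 4.1.* Call $f$ *smooth* if it is a function of $y$ with bounded continuous first and second derivatives near $\mathcal Y$. For any such $f$ define
$$
Df(\theta,z)=f'(y_\theta)\big(y(z)-y_\theta\big).
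$$
Then (a) follows from the chain rule. The convergence in (c) follows from Taylor's formula and (6).

We have $\kappa_0=\frac14+\frac1{2\pi}\arcsin\langle u,u'\rangle$. As a function of $\langle u,u'\rangle$, this is the derivative of $\kappa_1/(|\mu||\mu'|)$. The arcsine series thus gives
$$
\kappa_1=|\mu||\mu'|\Big(\tfrac14\langle u,u'\rangle+\sum_{j\ge0}c_j\langle u,u'\rangle^{2j}\Big),\qquad c_j\asymp(1+j)^{-5/2}.\tag{9}
$$
Both series have non-negative summable coefficients. So $k$ and $\kappa_1$ have feature maps that are direct sums of multiples of $|\mu|u^{\otimes j}$ and $u^{\otimes j}\otimes y$. Truncation shows that smooth elements are dense in $\mathcal H$ and in $\mathcal H_1$.

Since $\sigma$ is 1-Lipschitz, $|f(P)-f(P')|\le\|f\|_{\mathcal H_1}|\mu-\mu'|$. This proves (b) for smooth $f\in\mathcal H_1$, and also gives $m\mathbb E|f(\hat P)-f(P_\theta)|^2\le C\|f\|^2_{\mathcal H_1}$. All claims for $p=1$ follow by density.

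Now let $p\ge2$. Consider any random pair $(\theta,\delta)$ with $\theta\sim\Pi$ and $y_\theta+\delta\in\mathcal Y$. Primes denote an independent copy. Put
$$
\Lambda_\delta=k(y_\theta+\delta,\cdot)-k(y_\theta,\cdot),\qquad r=|\mu_\theta-\mu_{\theta'}|\ge c|\theta-\theta'|,
$$
and let $\beta$ be the bilinear form $\partial_y\partial_{y'}k(y_\theta,y_{\theta'})$. We claim that
$$
|\langle\Lambda_\delta,\Lambda'_{\delta'}\rangle|\le C\frac{|\delta||\delta'|}{r},\qquad
|\langle\Lambda_\delta,\Lambda'_{\delta'}\rangle-\beta(\delta,\delta')|\le C\frac{|\delta||\delta'|(|\delta|+|\delta'|)^{1/2}}{r^{3/2}}.\tag{10}
$$
The inner product is a mixed second difference of $k$. If $|\delta|+|\delta'|\le r/2$, both bounds follow from the derivative bounds in Section A.1. Otherwise, the Lipschitz property bounds the difference by $C\min(|\delta|,|\delta'|)\le 4C|\delta||\delta'|/r$. Since $|\beta(\delta,\delta')|\le C|\delta||\delta'|/r$, both bounds follow in this case too.

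Next, let $\Lambda\in\mathcal H$ be bounded and $w,\tilde w\ge0$, all functions of $(\theta,\delta)$. Suppose that $|\langle\Lambda,\Lambda'\rangle|\le(w\tilde w'+\tilde ww')|\theta-\theta'|^{-3/2}$. Then
$$
\mathbb E\langle f,\Lambda\rangle^2\le C\|f\|^2\,\sup_\theta(\mathbb E_\theta w^2)^{1/2}\,\sup_\theta(\mathbb E_\theta\tilde w^2)^{1/2}.\tag{11}
$$
Indeed, $\xi=\langle f,\Lambda\rangle$ satisfies $(\mathbb E\xi^2)^2\le\|f\|^2\,\mathbb E[\xi\xi'\langle\Lambda,\Lambda'\rangle]$. Apply the Cauchy–Schwarz inequality conditionally on $(\theta,\theta')$. Then use that the kernel $|\theta-\theta'|^{-3/2}$ defines a bounded operator on $L^2(\Pi)$, by Schur's test and $p\ge2$.

Let $f\in\mathcal H$ be smooth. First take $\delta=s(y(z_\theta)-y_\theta)$ for a measurable choice of points $z_\theta$, with $\Lambda=\Lambda_\delta/s$ and constant $w,\tilde w$. Letting $s\to0$ in (11) gives $\int Df(\theta,z_\theta)^2\Pi(d\theta)\le C\|f\|^2$. Since $Df$ is continuous in $z$, we may choose near-maximizers $z_\theta$ from a countable dense set. This proves (b).

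Second, take $\delta=\hat\delta$ and $\Lambda=\Lambda_\delta-\Lambda_{s\delta}/s$ with $s\in(0,1]$. The four terms involving $\beta$ cancel in $\langle\Lambda,\Lambda'\rangle$. By (10), we may therefore use $w=C|\delta|$ and $\tilde w=|\delta|^{3/2}$ for every $s$. By (6), the right side of (11) is at most $Cm^{-5/4}\|f\|^2$. Letting $s\to0$ proves the bound in (c).

All claims extend to $\mathcal H$ by density. The extension agrees on $\mathcal H_1$ with the one above. ∎

*Proof of Proposition 4.2.* Put $v=u\otimes u$, a unit vector in $\mathcal E\otimes\mathcal E$, and $v_\theta=v(P_\theta)$. Let $\mathcal G$ be the complex Hilbert space of the kernel $\sum_jc_j\langle v,v'\rangle^j$. By (9), the map $f\mapsto|\mu|\operatorname{Re}f$ is a contraction from $\mathcal G$ to $\mathcal H_1$. With $e_0=(1,0)\in\mathcal E$,
$$
|\mu|^{-2}=\langle e_0\otimes e_0,v\rangle\in[\tfrac23,1],\qquad \langle e,\mu\rangle=|\mu|^2\langle e\otimes e_0,v\rangle.\tag{12}
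$$
In particular, $|v_\theta-v_{\theta'}|\ge c|\theta-\theta'|$ on $O$.

*Step 1: localized waves.* For a complex vector $a$, with the pairing extended bilinearly, the exponential series gives
$$
\|e^{\langle a,v\rangle}\|_{\mathcal G}\le\sum_j\frac{|a|^j}{j!\sqrt{c_j}}\le C(1+|a|)^2e^{|a|}.
$$
Let $\varepsilon\le1$, let $\omega$ be real with $\varepsilon|\omega|\le1$, and take $a=\varepsilon^{-2}v_\theta+i\omega$. Then $|a|\le\varepsilon^{-2}+\frac12$. So the function
$$
e^{i\langle\omega,v\rangle}e^{-|v-v_\theta|^2/(2\varepsilon^2)}=e^{-1/\varepsilon^2}e^{\langle a,v\rangle}
$$
has norm at most $C\varepsilon^{-4}$ in $\mathcal G$.

*Step 2: an approximate partition of unity.* Let $\chi\in C_c^\infty(O)$ equal one near $\Theta$, and let $\Gamma_\theta$ be the Gram matrix of the partial derivatives of $v_\theta$. Set $w(\theta)=\chi(\theta)(2\pi)^{-p/2}(\det\Gamma_\theta)^{1/2}$ and
$$
G_\varepsilon(v)=\varepsilon^{-p}\int w(\theta')\,e^{-|v-v_{\theta'}|^2/(2\varepsilon^2)}\,d\theta'.
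$$
By Step 1,
$$
\|e^{i\langle\omega,v\rangle}G_\varepsilon\|_{\mathcal G}\le C\varepsilon^{-p-4}\qquad\text{if }\varepsilon|\omega|\le1.\tag{13}
$$
Substituting $\theta'=\theta+\varepsilon s$ gives
$$
G_\varepsilon(v_\theta)=\int w(\theta+\varepsilon s)\exp\Big(-\tfrac12\Big|\int_0^1\nabla v_{\theta+t\varepsilon s}\,s\,dt\Big|^2\Big)ds .
$$
Each $\theta$-derivative of the integrand is bounded by $C(1+|s|)^Ce^{-c|s|^2}$. By dominated convergence, $G_\varepsilon(v_\theta)\to1$ as $\varepsilon\to0$, with all derivatives, uniformly on a neighborhood $O_1$ of $\Theta$.

*Step 3: exact interpolation.* Fix finitely many moment functions, including $\vartheta$. By (12), there is a finite-dimensional subspace $\mathcal V$ such that they and $|\mu|$ are $C^\infty$ functions of the projection of $v$ onto $\mathcal V$. For a complex measure $\lambda$ on $\mathcal V$, put
$$
\hat\lambda(v)=\int e^{i\langle\omega,v\rangle}\lambda(d\omega),\qquad \|\lambda\|_*=\int(1+|\omega|)^{p+4}\,d|\lambda| .
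$$
Let $\mathcal A$ consist of the functions $a(\theta)=\hat\lambda(v_\theta)$ on $\Theta$ with $\|\lambda\|_*<\infty$. Let $\|a\|_{\mathcal A}$ be the infimum of $\|\lambda\|_*$ over all representations. This norm dominates the supremum norm, and convolution shows that it is submultiplicative.

If $a$ is $C^\infty$ on $O_1$, cut it off away from $\Theta$, compose it with $\vartheta$, and multiply by a cut-off on $\mathcal V$. Fourier inversion gives $\|a\|_{\mathcal A}\le C\|a\|_{C^l(O_1)}$ with $l=\dim\mathcal V+p+5$. Step 2 therefore implies
$$
\rho(\varepsilon):=\sup_{\varepsilon'\le\varepsilon}\|G_{\varepsilon'}(v_\cdot)-1\|_{\mathcal A}\to0\qquad(\varepsilon\to0).
$$

Put $\varepsilon_j=2^{-j}\varepsilon$. Let $\lambda_j$ be the restriction of $\lambda$ to those $\omega$ for which $j\ge0$ is the first index with $\varepsilon_j|\omega|\le1$. For $j\ge1$ this forces $|\omega|>1/\varepsilon$ and $1/\varepsilon_j\le2|\omega|$. Define
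$$
E_\varepsilon\lambda=\sum_{j\ge0}G_{\varepsilon_j}\hat\lambda_j .
$$
By (13) and submultiplicativity,
$$
\|E_\varepsilon\lambda\|_{\mathcal G}\le C\varepsilon^{-p-4}\|\lambda\|_*,\qquad \|(E_\varepsilon\lambda-\hat\lambda)(v_\cdot)\|_{\mathcal A}\le\rho(\varepsilon)\|\lambda\|_*.\tag{14}
$$
Fix $\varepsilon$ with $\rho(\varepsilon)\le1/4$. Given $a\in\mathcal A$, choose a representation with $\|\lambda\|_*\le2\|a\|_{\mathcal A}$. Then $E_\varepsilon\lambda$ matches $a$ up to a residual of norm at most $\|a\|_{\mathcal A}/2$. Repeating this on the residuals and summing, we find
$$
f_a\in\mathcal G\quad\text{with}\quad f_a(v_\theta)=a(\theta)\text{ on }\Theta,\qquad\|f_a\|_{\mathcal G}\le C\|a\|_{\mathcal A}.\tag{15}
$$
The choices $a(\theta)=\theta_i/|\mu_\theta|$, $i\le p$, give an element $f^c\in\mathcal C\cap\mathcal H_1^p$.

*Step 4: prescribing the influence function.* Let $\Psi$ be a moment function with $\Psi(P_\theta)=0$ on $\Theta$. We show that $D\Psi$ lies in the closure of $D(\mathcal H_0\cap\mathcal H_1)$.

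Include $\Psi$ in the choice of $\mathcal V$. Then $\Psi/|\mu|=\hat\lambda(v)$, where $\lambda$ has a rapidly decreasing density. Put
$$
\Psi_\varepsilon=|\mu|\operatorname{Re}E_\varepsilon\lambda=\Psi G_\varepsilon+|\mu|\operatorname{Re}\sum_{j\ge1}(G_{\varepsilon_j}-G_\varepsilon)\hat\lambda_j\in\mathcal H_1.
$$
Derivatives of $G_\varepsilon$ of order $i\le2$ are $O(\varepsilon^{-p-i})$. Hence the first two derivatives of the last term are bounded by $C\int_{|\omega|>1/\varepsilon}|\omega|^{p+2}d|\lambda|$, which tends to zero. Since $\Psi$ vanishes on the model, $D(\Psi G_\varepsilon)=G_\varepsilon(v_\theta)D\Psi$. Thus $\Psi_\varepsilon$ is smooth and $D\Psi_\varepsilon\to D\Psi$.

By (14), the function $a_\varepsilon(\theta)=E_\varepsilon\lambda(v_\theta)$ tends to zero in $\mathcal A$. By (15), the correction $|\mu|\operatorname{Re}f_{a_\varepsilon}$ tends to zero in $\mathcal H_1$. Subtracting it from $\Psi_\varepsilon$ gives elements of $\mathcal H_0\cap\mathcal H_1$ whose influence functions converge to $D\Psi$.

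Now take $\Psi=a(\vartheta)\{\langle e,\mu\rangle-\beta(\vartheta)\}$. Here $a$ is a polynomial, $e\in\mathcal E$, and $\beta$ is $C^\infty$ with $\beta(\theta)=\langle e,\mu_\theta\rangle$ near $\Theta$. Then $D\Psi$ is the image of $a(\theta)\langle e,\mu(z)\rangle$ under
$$
\psi\mapsto\psi-\mathbb E_\theta\psi-\mathbb E_\theta[\psi\dot\ell_\theta]^\top D\vartheta .
$$
This map is bounded on $\mathbb L$ and is the identity on $\mathcal N$. The products $a(\theta)\langle e,\mu(z)\rangle$ span a dense subspace of $\mathbb L$, by Lemma A.1(a). So $D(\mathcal H_0\cap\mathcal H_1)$ is dense in $\mathcal N$.

Finally, $\psi^*-Df^c\in\mathcal N^p$, which gives the infimum. The limit of the Bayes risk follows from (3) and Lemma 3.1. ∎

### A.4 Finite width and generalization errors

*Proof of Proposition 5.1.* Call an event *likely* if its probability is at least $1-CK^{-c}$. Call a quantity *negligible* if it is likely to be at most $CK^{-c}$. Here $c$ is absolute and $C$ does not depend on the inputs.

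Fix an empirical measure $P$ and a row $a$ of $A$. Let $u_j$ be the rows of $U$, and let $\tilde W$ be $W$ without its first column. With $\circ$ the entrywise product, put
$$
h=h_U(P),\qquad s=\sigma'(Wh),\qquad \nu_j=\nu(P)(u_j),\qquad \beta=K^{-1/2}\tilde W^\top(a\circ s).
$$
Note that $|\nu_j|\le1$. The gradient of the corresponding output has blocks
$$
\nabla_a=K^{-1/2}\sigma(Wh),\qquad\nabla_W=K^{-1/2}(a\circ s)h^\top,\qquad\nabla_{u_j}=K^{-1/2}\beta_j\nu_j .
$$
At initialization it is likely that $|h|\le2$, $\|W\|_{\rm op}\le3\sqrt K$ and $|a|_\infty+|\beta|_\infty\le C\log K$. For the last bound, note that given $(U,W)$ each $\beta_j$ is centered normal with variance at most $\|W\|_{\rm op}^2/K$.

*Step 1: the initial kernel.* Take a second input $P'$ and a row $a'$. The $W$- and $U$-blocks contribute $a^\top Qa'$ to the inner product of the gradients, where
$$
Q=K^{-1}\operatorname{diag}(s)\big[\langle h,h'\rangle I+K^{-1}\tilde W\operatorname{diag}(\nu_j\cdot\nu_j')\tilde W^\top\big]\operatorname{diag}(s').
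$$
It is likely that $\|Q\|_F\le CK^{-1/2}$. By Chebyshev's inequality, $a^\top Qa'$ equals $\operatorname{tr}Q$ for equal rows and zero for different rows, up to a negligible error.

In $\operatorname{tr}Q$ we may replace $W_{kj}^2$ by one, because $\mathbb E|K^{-1}\sum_j(W_{kj}^2-1)\nu_j\cdot\nu_j'|\le CK^{-1/2}$. Given $U$, the quantities $K^{-1}\langle s,s'\rangle$ and $K^{-1}\langle\sigma(Wh),\sigma(Wh')\rangle$ are i.i.d. averages with means $\kappa_0(h,h')$ and $\kappa_1(h,h')$. The Gram matrix of $(h,h')$ and $K^{-1}\sum_j\nu_j\cdot\nu_j'$ are i.i.d. averages whose means are the Gram matrix of $(\mu,\mu')$ and $\langle\nu,\nu'\rangle$. All these variances are $O(1/K)$ on the likely event, and $\kappa_0,\kappa_1$ are Hölder continuous in the Gram matrix. So, up to a negligible error, the inner product of the gradients is $k(P,P')$ for equal rows and zero otherwise.

*Step 2: stability.* Let $|\phi-\phi_0|\le\varrho=K^{1/20}$, and let $\Delta$ denote the change from initialization. The following bounds are likely, simultaneously for all such $\phi$.

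First, $|\Delta h|\le\varrho K^{-1/2}$ and $|\Delta(Wh)|\le C\varrho$. Since $|h|\ge1$, the expected number of coordinates of the initial $Wh$ within $K^{-1/4}$ of zero is at most $K^{3/4}$. At most $C\varrho^2K^{1/2}$ other coordinates can change sign. Markov's inequality gives $|\Delta s|^2\le CK^{4/5}$. The same count for $Ux(z)$, integrated over $P(dz)$, gives $\sum_j|\Delta\nu_j|^2\le CK^{4/5}$. It follows that
$$
K^{-1/2}\Big(|\Delta(a\circ s)|+|\Delta\beta|+|\beta|_\infty\big(\textstyle\sum_j|\Delta\nu_j|^2\big)^{1/2}\Big)\le CK^{-1/10}\log K,
$$
where $|\beta|_\infty$ is taken at initialization. Hence the change of the gradient is negligible, uniformly over the ball.

*Step 3: coupling.* Condition on the $N$ training inputs and the test input, and let $e_l$ be the unit vectors of $\mathbb R^p$. Outside an event of probability $CN^2K^{-c}$, Steps 1 and 2 hold for all these inputs. The Gram matrices of the initial gradients and of the functions $k(\hat P_i,\cdot)e_l$ then differ by at most $CNK^{-c}$ in operator norm. Their square roots differ by at most the square root of this bound.

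By polar decomposition, there is a linear isometry $\mathcal J$ from the span of these functions into parameter space such that, on the whole ball,
$$
\big|\nabla F^l_\phi(\hat P_i)-\mathcal J\big(k(\hat P_i,\cdot)e_l\big)\big|\le\epsilon:=C(NK^{-c})^{1/2}.
$$
The network is locally Lipschitz in $\phi$, and the formulas above give its gradient almost everywhere. Therefore $f^l_\phi(\hat P_i)$ is within $\epsilon|\phi-\phi_0|$ of $\langle\phi-\phi_0,\mathcal J(k(\hat P_i,\cdot)e_l)\rangle$.

The SGD step for this linear model is non-expansive, and it maps $\mathcal Jf_t$ to $\mathcal Jf_{t+1}$. Also $\|f_t\|\le CN$. As long as $|\phi_t-\phi_0-\mathcal Jf_t|\le1$, the true step differs from the linear step by at most $CN\epsilon$. For large $C_0$, induction gives $|\phi_t-\phi_0-\mathcal Jf_t|\le CN^2\epsilon\le1$, and the iterates stay in the ball. Averaging preserves these bounds, so the argument continues through a second stage.

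For large $C_0$ we conclude that $|f_{\bar\phi}(\hat P)-\bar f(\hat P)|\le1/m$ with probability at least $1-m^{-2}$. Clipped outputs are bounded on the remaining event. ∎

*Proof of Proposition 5.2.* Let $T=\mathbb E[k(\hat P,\cdot)\otimes k(\hat P,\cdot)]$, so that $0\le T\le2$. We first show that
$$
\langle h,(I+\eta nT)^{-1}h\rangle\to0\qquad\text{for every }h\perp\mathcal H_0.\tag{16}
$$
The function $w=(I+\eta nT)^{-1}h$ satisfies $\|w\|\le\|h\|$ and $\eta n\,\mathbb Ew(\hat P)^2\le\|h\|^2$. By (6) and (7), $\mathbb Ew(P_\theta)^2\to0$. Every weak limit point of $w$ therefore lies in $\mathcal H_0$, which proves (16).

The set $\{k(P_\theta,\cdot):\theta\in\Theta\}$ is compact and orthogonal to $\mathcal H_0$. So $\rho(P)=\langle k(P,\cdot),(I+\eta nT)^{-1}k(P,\cdot)\rangle$ tends to zero uniformly over the model. By (7), $\rho(\hat P)=o(1)$ uniformly on the event $|\hat\delta|\le m^{-1/4}$.

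Next we use the classical argument of Cesa-Bianchi et al. (1996). For $h\in\mathcal H^p$, expanding the square in (2) gives
$$
\mathbb E\|f_{t+1}-h\|^2\le\mathbb E\|f_t-h\|^2-\eta\{\mathbb ER(f_t)-R(h)\}+2\eta^2\mathbb ER(f_t).
$$
Since $\eta\le1/4$,
$$
\mathbb E\|f_t-h\|^2+\frac\eta2\sum_{s<t}\mathbb ER(f_s)\le\mathbb E\|f_0-h\|^2+\eta tR(h).\tag{17}
$$
Take $h\in\mathcal C\cap\mathcal H_1^p$, so that $R(h)\le C/m$. Then $\sum_{s<n}\mathbb ER(f_s)$ and $\max_{t\le n}\mathbb E\|f_t\|^2$ are at most $C(1+n/m)$.

Let $\xi_s$ be the stochastic gradient at step $s$, minus its conditional mean. Unrolling (2),
$$
\bar f-\bar e=-\eta\sum_{s}Q_s\xi_s,\qquad Q_s=\frac1n\sum_{j=0}^{n-2-s}(I-\eta T)^j,\qquad 0\le Q_s\le2(I+\eta nT)^{-1}.
$$
The $\xi_s$ are martingale differences, and all these operators commute. The quantity in the proposition equals $\mathbb E\langle\bar f-\bar e,(I+\eta nT)(\bar f-\bar e)\rangle$, so it is at most
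$$
4\eta^2\sum_{s<n}\mathbb E\big[|f_s(\hat P)-\theta|^2\rho(\hat P)\big],
$$
with $(\theta,\hat P)$ independent of $f_s$. The event $|\hat\delta|\le m^{-1/4}$ contributes $o(1+n/m)$. Its complement contributes at most $Cn(1+n/m)e^{-c\sqrt m}\to0$. ∎

### A.5 Optimization error

*Proof of Proposition 6.1.* Define $Sf=\sqrt mf(\hat P)$, an operator into the $L^2$ space of $(\theta,Z)$. Then $S^*S=mT$ has spectrum in $[0,2m]$. Fix $h\in\mathcal C$ and put $r_h=\sqrt m(h(\hat P)-\theta)$. For a smooth function $q$ with $q(0)=1$, set
$$
e[q]=h+q(mT)(g-h)-\frac{1-q(x)}{x}\Big|_{x=mT}S^*r_h.\tag{18}
$$
By induction, $t$ gradient steps from $g$ give $e[q]$ with $q(x)=(1-\eta x/m)^t$. Hence $\bar e=e[q^{(m)}]$, where
$$
q^{(m)}(x)=\frac{1-(1-\eta x/m)^n}{\tau_mx},\qquad\tau_m=\frac{\eta n}m .
$$
On $[0,2m]$ we have $\max\{0,1-\tau_mx\}\le q^{(m)}(x)\le\min\{1,1/(\tau_mx)\}$.

(a) By (18), $\sqrt m(\bar e(\hat P)-\theta)=q^{(m)}(SS^*)r_h+Sq^{(m)}(mT)(g-h)$. Therefore
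$$
\sqrt{mR(\bar e)}\le\sqrt{mR(h)}+\tau_m^{-1/2}\|g-h\|.
$$
Let $m\to\infty$ and minimize over $h\in\mathcal C\cap\mathcal H_1^p$, using (3) and Proposition 4.2.

(b) Take $h=g_0$. Then $r_h$ is bounded in $L^2$, and $g-g_0\perp\mathcal H_0^p$. If $\tau=0$, the second term of (18) tends to zero by (16). The third has norm at most $C\sqrt{\tau_m}$. So $\bar e\to g_0$.

Let $\tau>0$, and write $\|f\|_m^2=\|f\|^2+\|Sf\|_{L^2}^2$. We compare gradient steps with proximal steps, as in the theory of Mosco convergence (Attouch, 1984). Fix $\lambda>0$ and let $w_m\to w$ in $\mathcal H^p$. Let $a_m$ and $a$ minimize, respectively,
$$
\Phi_m(f)=mR(f)+\lambda^{-1}\|f-w_m\|^2\ \text{ on }\mathcal H^p,\qquad \Phi(f)=\|Df\|_{\mathbb L}^2+\lambda^{-1}\|f-w\|^2\ \text{ on }\mathcal C .
$$
By (3), $\Phi_m(a_m)\le\Phi_m(a)\to\Phi(a)$, so $a_m$ is bounded. By (4), its weak limit points lie in $\mathcal C$, and weak lower semicontinuity gives $\liminf\Phi_m(a_m)\ge\Phi(a)$. As $\Phi_m$ is quadratic,
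$$
\|S(a-a_m)\|_{L^2}^2+\lambda^{-1}\|a-a_m\|^2=\Phi_m(a)-\Phi_m(a_m)\to0.\tag{19}
$$

Now take $l$ successive proximal steps from $g$ with $\lambda=\tau/l$, and average the $l$ results. For the functional $mR$, the $j$th result is $e[q]$ with $q(x)=(1+\lambda x)^{-j}$. So the average is $e[\tilde q_l]$, where
$$
\tilde q_l(x)=\frac{1-(1+\tau x/l)^{-l}}{\tau x}.
$$
For the limit functional, call the average $g^{(l)}$. Applying (19) $l$ times shows that $\|e[\tilde q_l]-g^{(l)}\|_m\to0$ as $m\to\infty$.

The limiting steps do not change if $g$ is replaced by $g_0$, and they form the implicit Euler scheme for the bounded linear equation (5). So $g^{(l)}\to g_\tau$ as $l\to\infty$. The difference lies in $\mathcal H_0^p$, where $\|\cdot\|_m\le C\|\cdot\|$ by Proposition 4.1.

Finally, (18) and the spectral theorem give
$$
\|e[q^{(m)}]-e[\tilde q_l]\|_m\le C\sup_{0<x\le2m}(x^{1/2}+x^{-1/2})\,|q^{(m)}(x)-\tilde q_l(x)| .
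$$
Both functions are $1+O(x)$ and $O(1/x)$, uniformly in $m$ and $l$. Both converge to $q_\tau$ locally uniformly. The bound thus vanishes as $m\to\infty$ and then $l\to\infty$. This proves $\|\bar e-g_\tau\|_m\to0$.

It remains to compute $Dg_\tau$. Since $\psi^*\perp\mathcal N^p$ and $D\mathcal H_0\subset\mathcal N$, we have $\mathsf PD^*\psi^*=0$. Applying $D$ to (5) gives $(Dh(s)-\psi^*)'=-M(Dh(s)-\psi^*)$. Solving this equation and averaging over $[0,\tau]$ proves the formula. ∎

### A.6 Joint results

*Proof of Theorem 7.1.* (a) We first prove the expansion for $\bar f$. For $\tau<\infty$ it follows from Propositions 5.2 and 6.1(b) with $g=0$, and Proposition 4.1(c) applied to $g_\tau$.

For $\tau=\infty$, Propositions 5.2 and 6.1(a) give $\limsup m\,\mathbb ER(\bar f)\le V^*$. Recall that $R(f)-R(f_m^*)=\mathbb E|f-f_m^*|^2$ and $mR(f_m^*)\to V^*$. Hence $m\mathbb E|\bar f-f_m^*|^2\to0$. For $h\in\mathcal C\cap\mathcal H_1^p$, (3) likewise gives $m\mathbb E|h-f_m^*|^2\to\|Dh-\psi^*\|_{\mathbb L}^2$. By the triangle inequality and Proposition 4.1(c),
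$$
\limsup_m\big\|\sqrt m(\bar f(\hat P)-\theta)-\mathbb G_m\psi^*\big\|_{L^2}\le2\|Dh-\psi^*\|_{\mathbb L}.
$$
The right side can be made arbitrarily small.

The variables $|\mathbb G_m\psi_\tau|^2$ converge in law and have the same mean as their limit. They are therefore uniformly integrable, and so are the variables $m|\bar f(\hat P)-\theta|^2$. Clipping changes $\bar f(\hat P)$ by at most $|\bar f(\hat P)-\theta|$, and only when this exceeds a positive constant. Its effect is thus $o(m^{-1/2})$ in $L^2$. Proposition 5.1 transfers the expansion to $\hat f$. Conditioning on the training run gives $mR(\hat f)\to V(\tau)$ in probability.

(b) By Propositions 5.2 and 6.1(b), $\bar f\to g_0$ in probability in $\mathcal H^p$, and hence uniformly. Since $g_0\in\mathcal C$, (7) shows that, with probability tending to one over training, clipping is inactive whenever $|\hat\delta|\le m^{-1/4}$. By (6), Proposition 5.1 and (4),
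$$
\sqrt{mR(\hat f)}\ge\|D\bar f\|_{\mathbb L}-o_p(1)=\sqrt{V(0)}-o_p(1).
$$

(c) The kernel of $M$ is $(D\mathcal H_0)^\perp$, which equals $\mathcal N^\perp$ by Proposition 4.2. So the spectral measure $\varsigma$ of $\psi_0-\psi^*\in\mathcal N^p$ is non-zero and has no atom at zero. It follows that
$$
V(\tau)-V^*=\int q_\tau(x)^2\,\varsigma(dx)
$$
is positive and decreases strictly to zero. If $n/m\not\to\infty$, apply (a) or (b) along a subsequence on which $n/m$ has a finite limit. Lastly, $\psi_0(\theta,\cdot)$ is essentially bounded for almost every $\theta$, by Proposition 4.1(b). The function $\psi^*(\theta,\cdot)$ is essentially bounded only if the score is. ∎

*Proof of Corollary 7.2.* We use the link between regular estimators and the bootstrap (Beran, 1997). Place all training runs on one probability space. Every subsequence has a further subsequence along which
$$
\mathbb E_\theta\big|\sqrt m(\hat f(Z)-\theta)-\mathbb G_m\psi_\tau\big|^2\to0
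$$
for almost all training runs and almost all interior $\theta$. Fix such a run and such a $\theta$.

By Proposition 4.1(a), $\mathbb E_\theta[\psi_\tau\dot\ell_\theta^\top]$ is the identity. Local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Theorem 7.2 and Example 6.7) show that $\mathcal L_m(\theta+h_m/\sqrt m)$ tends to the stated normal law for every bounded sequence $h_m$. This law is non-degenerate, so the convergence holds in Kolmogorov distance. Since $\sqrt m(\hat f(Z)-\theta)$ is tight, both claims follow. ∎

*Proof of Theorem 7.3.* By Propositions 5.2 and 6.1(b), the first stage of kernel SGD ends at a function $\bar f^{(0)}$ with $\mathbb E\|\bar f^{(0)}-g\|^2\to0$. Here $g\in\mathcal C$ is deterministic and $Dg=\psi_{\tau_0}$.

Run the second stage on the same batches from $\bar f^{(0)}$ and from $g$. The difference obeys (2) with all labels $\theta_i$ replaced by zero. For that recursion, (17) with $h=0$ and convexity show that the averaged difference $\bar\Delta$ satisfies
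$$
m\,\mathbb E|\bar\Delta(\hat P)|^2\le\frac{2m}{\eta n}\,\mathbb E\|\bar f^{(0)}-g\|^2\to0 .
$$
We may therefore start the second stage at $g$. The proof of Theorem 7.1(a) then gives the expansion.

For a fixed integer $j$, take $b=1$, $m_0=\lceil\sqrt m\rceil$, $n_0=\lceil jm_0/\eta\rceil$ and $n=\lceil m/j\rceil$. Then $\limsup m\,\mathbb ER(\hat f)\le V(j)$, and $V(j)\to V^*$ by the spectral formula above. Letting $j\to\infty$ slowly enough gives $n_0+n=o(m)$ and $\mathbb ER(\hat f)/R(f_m^*)\to1$. The risk ratio is at least one, so it converges in probability. ∎

### A.7 Fully connected networks

*Proof of Theorem 7.4.* Let $\mathcal D\subset\mathbb L$ be spanned by the functions $a(\theta)\operatorname{div}H(z)/p_\theta(z)$. Here $a$ is continuous, and $H\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ satisfies $\int H=0$ and $\int z\cdot H=0$.

A function $w\in\mathbb L$ is orthogonal to $\mathcal D$ exactly when, for almost every $\theta$, its distributional $z$-gradient annihilates all such $H$. That gradient is then a constant vector plus a multiple of $z$, which means that $w(\theta,\cdot)\in\mathcal Q$. So the closure of $\mathcal D$ consists of the functions orthogonal to $\mathcal Q$ for almost every $\theta$.

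Fix $\zeta\in\mathcal D$ and write $\zeta=\operatorname{div}(p_\theta h)/p_\theta$. The field $h$ and its $z$-derivative are bounded, and $\mathbb E_\theta h=0$ and $\mathbb E_\theta[Z^1\cdot h]=0$. Let bars denote averages over the replicates. Define vectors in $\mathbb R^{md}$ and a skew-symmetric matrix by
$$
\mathbf a=(h(Z^j)-\bar h)_j,\qquad\mathbf c=(Z^j-\bar Z)_j,\qquad\Omega=\frac{\mathbf a\mathbf c^\top-\mathbf c\mathbf a^\top}{ms_\theta},\qquad s_\theta=\operatorname{tr}\operatorname{Cov}_\theta(Z^1).
$$

Condition on $\theta,\theta_1,\dots,\theta_N$, and let $\mathbf p$ be the joint density of $(Z,Z_1,\dots,Z_N)$. Consider the vector field $\mathbf X=(\Omega Z,\Omega Z_1,\dots,\Omega Z_N)$, and put $Y=\operatorname{div}(\mathbf p\mathbf X)/\mathbf p$. The Gram matrix of the $N+1$ inputs has derivative zero along $\mathbf X$. Integrating by parts against smooth compactly supported functions of that matrix shows that $Y$ has mean zero given the Gram matrix and the parameters.

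A rotation invariant prediction, averaged over the randomness of the algorithm, is a function of these quantities. Therefore
$$
\mathbb E[(\tilde f(Z)-\theta)\,Y]=0.\tag{20}
$$

Write $Y=Y_0+Y_1$ for the contributions of the test input and the training inputs. Since $\Omega$ depends only on $(\theta,Z)$ and has trace zero,
$$
Y_1=\sum_{i\le N}\nabla\log p_{\theta_i}^{\otimes m}(Z_i)\cdot\Omega Z_i .
$$
The matrix $\Omega$ annihilates vectors with identical replicates, so we may center each $Z_i$ at its mean. Given $Z$ and the parameters, the summands are independent. Each is a bilinear form in centered variables that are independent across replicates. It has mean $-\operatorname{tr}\Omega=0$ and variance at most $C\|\Omega\|_F^2$. As $\mathbb E\|\Omega\|_F^2\le C$, we obtain
$$
\mathbb E[Y_1\mid\theta,Z]=0,\qquad\mathbb EY_1^2\le C_\zeta N .
$$

For $Y_0$, put $\mathbf g=(\nabla_z\log p_\theta(Z^j))_j$ and $\partial w=\operatorname{div}w+\mathbf g\cdot w$. Then $\Omega Z=\alpha\mathbf a-\beta\mathbf c$, with $\alpha=|\mathbf c|^2/(ms_\theta)$ and $\beta=\mathbf a\cdot\mathbf c/(ms_\theta)$. Hence
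$$
Y_0=\alpha\,\partial\mathbf a-\beta\,\partial\mathbf c+\mathbf a\cdot\nabla\alpha-\mathbf c\cdot\nabla\beta .
$$
The following orders hold in every $L^q$, by the moment bounds for centered i.i.d. sums. First, $\alpha=1+O(m^{-1/2})$ and $\beta=O(m^{-1/2})$. Next,
$$
\partial\mathbf a=\sum_j\zeta(\theta,Z^j)-\overline{\operatorname{div}h}-\bar h\cdot\sum_j\mathbf g_j=\sum_j\zeta(\theta,Z^j)+O(1),
$$
$$
\partial\mathbf c=(m-1)d+\sum_j\mathbf g_j\cdot(Z^j-\bar Z)=O(\sqrt m).
$$
Finally, $\mathbf a\cdot\nabla\alpha=2\beta$ and $|\mathbf c\cdot\nabla\beta|\le|\beta|+C\alpha$. Thus $Y_0=\sum_j\zeta(\theta,Z^j)+O(1)$ in $L^2$.

Apply this construction to each component of $\zeta\in\mathcal D^p$. By (8) and (20), $\mathbb E[(\tilde f-\theta)\cdot(X_G-tY)]=\int\operatorname{tr}G\,d\theta$ for every real $t$. The Cauchy–Schwarz inequality gives
$$
\liminf_m m\,\mathbb ER(\tilde f)\ge\frac{(\int\operatorname{tr}G\,d\theta)^2}{\|G\dot\ell/\pi-t\zeta\|_{\mathbb L}^2+t^2C_\zeta\limsup N/m}.
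$$

For (a), take $t=1$ and let $\zeta$ approach the part of $G\dot\ell/\pi$ orthogonal to $\mathcal Q$. The denominator tends to $\int\operatorname{tr}(GJ_\theta G^\top)/\pi\,d\theta$. Letting $G\to\pi(\theta)(J_\theta+\varepsilon I)^{-1}$ gives the lower bound $\int\operatorname{tr}(J_\theta+\varepsilon I)^{-1}d\Pi$. Now let $\varepsilon\to0$.

For (b), choose $\zeta$ with $\langle\psi^*,\zeta\rangle_{\mathbb L}>0$, and let $G\to\pi(\theta)I_\theta^{-1}$. The numerator tends to $(V^*)^2$. For small $t>0$ the limiting denominator is less than $V^*$. ∎

## Appendix B: Proofs of applicability to examples

*Proof of Lemma 2.4.* We use a simple criterion. Let $q_\theta$ be a positive density that is pointwise smooth in $\theta$. Suppose that every $\theta$-derivative of $\log q_\theta$ has all moments under $q_\theta$, locally uniformly in $\theta$. Then all derivatives of $q_\theta$ are locally bounded in $L^1$, and the first two derivatives of $\sqrt{q_\theta}$ are locally bounded in $L^2$. Taylor's formula with integral remainder gives smoothness in $L^1$, and differentiability in quadratic mean with locally bounded information. These properties pass to the law of any statistic. For the first this holds by linearity, and for the second see Le Cam and Yang (1988).

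*Gaussian fields.* The covariance matrix is smooth in $\theta$ and positive definite. The derivatives of the log-density are quadratic polynomials in $z$, so the criterion applies.

The variance determines the nugget smoothly. In the powered exponential model, $\log(-\log C_\theta(h))=\alpha(\log h-\log\lambda)$ at two distances determines $(\lambda,\alpha)$ smoothly. In the Matérn model one distance determines the range smoothly, because $(x^\nu K_\nu(x))'=-x^\nu K_{\nu-1}(x)<0$. Thus both models are identifiable with non-singular information. The score is a non-constant quadratic polynomial, and hence unbounded.

*Max-stable distributions.* Let $\lambda_\theta$ be the density of the exponent measure, and $V_\theta$ the exponent function. An observation $z$ is the maximum of at most $d$ extremal functions $y^1,\dots,y^l$. Their joint density, on a set that does not depend on $\theta$, is
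$$
q_\theta=e^{-V_\theta(z)}\prod_i\lambda_\theta(y^i)
$$
(Dombry and Éyi-Minko, 2013). The extremal function at site $j$, divided by its value there, is a vector $Y^{(j)}$ with density $\lambda_\theta$ on $\{y_j=1\}$ (Dombry, Engelke and Oesting, 2016).

In the Brown–Resnick model, the logarithms of the other coordinates of $Y^{(j)}$ are non-degenerate normal, with parameters smooth in $\theta$. In the logistic model,
$$
\lambda_\theta(y)\propto\prod_iy_i^{-1/\theta-1}\Big(\sum_iy_i^{-1/\theta}\Big)^{\theta-d},
$$
and these logarithms have exponential tails, locally uniformly in $\theta\in(0,1)$. In both models $\lambda_\theta$ is homogeneous of degree $-d-1$ for every $\theta$. So the $\theta$-derivatives of $\log\lambda_\theta$ depend only on the ratios $y_i/y_j$. They are bounded by polynomials in the logarithms of these ratios, and therefore have all moments.

Moreover,
$$
V_\theta(z)=\sum_jz_j^{-1}\,\mathbb P_\theta\big(Y^{(j)}_i\le z_i/z_j\text{ for all }i\big).
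$$
The law of $Y^{(j)}$ is smooth in $L^1$, so each derivative of $V_\theta(z)$ is at most $C\sum_j1/z_j$. The reciprocals of unit Fréchet variables are exponential. The criterion therefore applies to $q_\theta$, and so to the model.

Finally, the probability that two given coordinates are both at most $s$ is $\exp\{-\epsilon(\theta)/s\}$, where $\epsilon$ is their extremal coefficient. In the logistic model $\epsilon=2^\theta$. In the Brown–Resnick model it is a smooth function of the variogram with positive derivative, so two distances determine $(c,\alpha)$ smoothly. This gives identifiability and non-singular information. A bounded score would bound $\nabla_\theta\log P_\theta(A)$ uniformly over events $A$. That is impossible, since $|\nabla\epsilon(\theta)|/s\to\infty$ as $s\to0$. ∎
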